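# Quadratic Clique Cover Bounds for the Knapsack Problem with Conflict Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the capacitated weighted clique cover bound of Bettinelli, Cacchiani and Malaguti for the Knapsack Problem with Conflict Graph. For any conflict graph and any explicit family $\mathcal C$ of cliques covering its $n$ vertices, the new bound is computable in polynomial time and dominates every capacitated cover built from $\mathcal C$. Its ratio to the optimum is at most $\rho+1-\frac18\,(n\ln(|\mathcal C|+n+3))^{-1/3}$, where $\rho$ is the integrality gap of these cliques for the uncapacitated problem. For perfect conflict graphs and any fixed $\gamma>0$, we compute in expected polynomial time a feasible solution and a valid upper bound whose ratio is at most $2-n^{-1/3-\gamma}$. On these graphs the capacitated cover bound can approach three times the optimum, and the best previous approximation ratio known to us is 2.

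**Keywords:** Knapsack Problem, Conflict Graph, Clique Cover, Perfect Graphs, Worst-Case Analysis.

## 1 Introduction

The *Knapsack Problem with Conflict Graph* (KPCG) combines the 0-1 Knapsack Problem with the Maximum Weight Stable Set Problem (MWSSP). An instance consists of a capacity $c$ and a graph $G=(V,E)$ whose $n$ vertices are items with profits $p_i$ and weights $w_i$. A set of items is feasible if it is stable in $G$ and weighs at most $c$. We write $z^*$ for the largest profit of a feasible set.

All data are positive integers, and $w_i\le c$ for every $i$. For a vector $a$ and a set $S$, let $a(S)=\sum_{i\in S}a_i$. The neighborhood of $i$ is $N(i)$, and $N[i]=N(i)\cup\{i\}$. One upper bound *dominates* another if it is never larger.

The main theorem of Bettinelli, Cacchiani and Malaguti [3] bounds $z^*$ by the weight of a clique cover that accounts for the capacity. In this paper we assign weights to products of two constraints, and obtain the following results.

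- For any graph and any explicit family of cliques covering its vertices, the new bound takes polynomial time, dominates the bound of [3] on the same cliques, and has a worst-case guarantee (Theorem 1).
- For perfect graphs and fixed $\gamma>0$, the ratio $2-n^{-1/3-\gamma}$ is attained in expected polynomial time, both by an upper bound and by a feasible solution (Theorem 5).
- On perfect graphs, the ratio of the bound of [3] can approach 3. Combining the clique relaxation with all multiple-choice knapsack relaxations still leaves a ratio above 2.69. Even on bipartite graphs, branching on items with that combined bound needs $2^{n^{1/3-o(1)}}$ nodes to match our guarantee (Section 3).

The saving below 2 tends to zero with $n$. Known conditional hardness results, recalled below, rule out a constant saving. The results are theoretical, and we report no computational experiments.

Sections 1.1 and 1.2 cover earlier work and the underlying model. Section 2 presents the bounds and their proofs. Section 3 compares them with other methods in the worst case.

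### 1.1 Literature review

The problem goes back to Yamada et al. [21]. Pferschy and Schauer [18] give approximation schemes for chordal graphs and graphs of bounded treewidth, and prove strong NP-hardness for perfect graphs. The bound of [3] extends the weighted clique cover bound of Held et al. [12]. Coniglio et al. [9] later used multiple-choice knapsack relaxations within Branch-and-Bound, and Ben Salem et al. [2] studied valid inequalities.

The closest worst-case results come from Lagrangian relaxation. Kulik et al. [15] turn a $\rho$-approximation for the unconstrained problem into a $(\rho+1+\delta)$-approximation under a budget, for fixed $\delta>0$. Doron-Arad and Shachnai [10] give ratio 2 for perfect graphs. They also show that, under the Small Set Expansion Hypothesis, every constant ratio below 2 is hard even for bipartite graphs. The same threshold appears in the oracle model of Badanidiyuru et al. [1].

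We borrow several tools. Products of constraints are due to Sherali and Adams [20] and to Lovász and Schrijver [17]. Karlin et al. [13] include the objective among the lifted constraints for the knapsack problem. Enumeration of the most profitable items goes back to Sahni [19] and is also used in [15]. Testing a small linear program on random objectives is in the spirit of Chan et al. [6]. For perfect graphs we adapt the clique versus stable set protocol of Yannakakis [22], in a form resembling the method of Kleitman and Winston [14], and we use the ellipsoid method as Carr et al. [5] do. Our contributions are the analysis that passes below $\rho+1$ and a separation procedure that makes it effective for exponentially many cliques.

### 1.2 MIP model

Let $\mathcal C$ be a family of cliques whose union is $V$, and put
$$P=\{x\ge 0:\ x(K)\le 1\text{ for all }K\in\mathcal C\},\qquad LP(\mathcal C)=\max\{p\cdot x:\ x\in P,\ w\cdot x\le c\}.$$
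Then $z^*\le LP(\mathcal C)$. If $\mathcal C$ covers all edges, requiring $x$ to be binary gives the usual clique model of the KPCG.

Let $\rho\ge1$ be the least number such that
$$\max_{x\in P}\pi\cdot x\ \le\ \rho\max_{S\text{ stable}}\pi(S)\qquad\text{for all }\pi\ge0. \tag{1}$$
By duality, $\rho$ is the worst-case ratio of the best weighted clique cover from $\mathcal C$ for the MWSSP. Inequality (1) also holds for signed $\pi$, since replacing $\pi$ by its positive part changes neither side. Restricting $G$ and $\mathcal C$ to a subset of the items does not increase $\rho$.

If $G$ is perfect and $\mathcal C$ contains all maximal cliques, then $\rho=1$ [8]. In a perfect graph, maximum weight cliques and stable sets can be found in polynomial time [11].

For a stable set $S$, let $\bar z(S)$ be the optimum of the fractional knapsack problem on $S$, and let $\bar z=\max_S\bar z(S)$. Dropping the single fractional item gives a feasible set of profit at least $\bar z(S)-p_{\max}$, where $p_{\max}=\max_i p_i$. Hence
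$$\bar z\le z^*+p_{\max}. \tag{2}$$

## 2 Bounding algorithm

The algorithm branches to a fixed depth and then bounds each subproblem. Branching serves only to absorb the term $p_{\max}$ in (2).

### 2.1 Branching scheme

Order the items by non-increasing profit. For every feasible set $H$ of three items, define a subproblem $I_H$ with capacity $c-w(H)$. It contains the items that follow all of $H$ in the order, have no neighbor in $H$, and fit in this capacity. An empty subproblem has optimum and bound zero.

Let $z_2$ be the best profit obtainable with at most two items. Then
$$z^*=\max\Big\{z_2,\ \max_H\big(p(H)+z^*(I_H)\big)\Big\}. \tag{3}$$
Every item of $I_H$ has profit at most $p(H)/3$. Moreover, for every $a$ and every $\kappa\ge3/2$,
$$p(H)+\kappa\big(a+p(H)/3\big)\le\kappa\big(p(H)+a\big). \tag{4}$$

### 2.2 Upper bound

**Capacitated weighted clique cover bound [3].** Take cliques $K_r$ with weights $\Pi_r>0$ and loads $0\le W_r\le\Pi_r\min_{j\in K_r}w_j/p_j$. An item $j$ is fully covered if $\sum_{r:\,j\in K_r}\Pi_r\ge p_j$. Theorem 1 of [3] states that $z^*\le\sum_r\Pi_r$ whenever
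$$\sum_rW_r=c\quad\text{and}\quad\min_r\frac{\Pi_r}{W_r}\ge\frac{p_j}{w_j}\ \text{ for every $j$ that is not fully covered.} \tag{5}$$
We call such a family a *capacitated cover* if it satisfies (5) or fully covers every item.

**Quadratic clique cover bound.** Given a number $B$, the *generators* are the $m=|\mathcal C|+n+3$ affine functions
$$1,\qquad x_i\ \ (i\in V),\qquad c-w\cdot x,\qquad p\cdot x-B,\qquad g_K=1-x(K)\ \ (K\in\mathcal C).$$
A *quadratic clique cover of level $B$* consists of weights $y_{gh}\ge0$ on pairs of generators and real numbers $\mu_i$ such that, as polynomials,
$$\sum_{g,h}y_{gh}\,gh+\sum_i\mu_i(x_i^2-x_i)=-1. \tag{6}$$

Such a cover proves $z^*<B$, because the left-hand side is nonnegative at every feasible solution of profit at least $B$. Since $1$ is a generator, a cover of level $B$ gives a cover of every larger level. By Farkas' lemma, a cover exists for every $B>LP(\mathcal C)$.

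Let $QB$ be the least integer such that a cover of level $QB+1$ exists. Thus
$$z^*\le QB\le LP(\mathcal C). \tag{7}$$
We define ${}_{quad}CC$ by replacing $z^*(I_H)$ with $QB(I_H)$ in (3), with the cliques restricted to $I_H$. The following result is proved in the rest of this section.

**Theorem 1.** *Let $G$ be any conflict graph, let $\mathcal C$ be an explicitly given family of cliques covering $V$, and let $m=|\mathcal C|+n+3$. The bound ${}_{quad}CC$ can be computed deterministically in time polynomial in $|\mathcal C|$ and the size of the instance. It dominates $LP(\mathcal C)$ and the weight of every capacitated cover with cliques in $\mathcal C$. Moreover,*
$$z^*\ \le\ {}_{quad}CC\ \le\ \Big(\rho+1-\frac{1}{8\,(n\ln m)^{1/3}}\Big)z^*.$$

#### Proof of Theorem 1

The notation and lemmas below are also used in Section 2.3. Fix $R>0$ and $0<\varepsilon\le1/8$, and set
$$B=(\rho+1-\varepsilon)R,\qquad \tau=\frac1{4\varepsilon},\qquad v=n\varepsilon,\qquad s_i=\frac{w_i}{c}.$$
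Let $Q\subseteq[0,1]^n$ be the polytope on which all generators are nonnegative, and let
$$\mathcal U=\{u:\ 0\le u\le s,\ u(V)\le1\}.$$
A point $x\in Q$ is *flat* if $(s-u)\cdot x\ge1-\varepsilon$ for every $u\in\mathcal U$. A stable set $S$ is *improving* if $\bar z(S)>R$.

**Lemma 2.** *Let $x\in Q$ and $u\in\mathcal U$ satisfy $(s-u)\cdot x<1-\varepsilon$. Then every stable set of maximum weight for $\pi=p/R-s+u$ is improving.*

*Proof.* We have $\pi\cdot x>B/R-(1-\varepsilon)=\rho$. By (1), a maximum weight stable set $S$ has $\pi(S)>1$. If $s(S)\le1$, then $\bar z(S)=p(S)\ge R\,\pi(S)>R$. If $s(S)>1$, then $p(S)/R-s(S)=\pi(S)-u(S)>0$, and so $\bar z(S)\ge p(S)/s(S)>R$. □

Let $T$ be a random set that contains each item $i$ independently with probability $\theta_i=\min\{1,1/(ns_i)\}$, and let $T_i$ be the indicator of $i\in T$. Define
$$\xi_T(x)=\sum_i ns_i(\theta_i-T_i)\,x_i,\qquad f_T(x)=\varepsilon\big(1+s(T)\big)-\sum_is_iT_i\,x_i .$$
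The vector $u^T$ with entries $s_iT_i/(1+s(T))$ belongs to $\mathcal U$, and $f_T(x)=(1+s(T))(\varepsilon-u^T\cdot x)$.

Since $s\cdot x\le1$ on $Q$, a flat point satisfies $u\cdot x\le\varepsilon$ for all $u\in\mathcal U$. The choices $u_i=s_ix_i$, $u_i=\theta_is_i$ and $u=u^T$ show that every flat point satisfies
$$\sum_is_ix_i^2\le\varepsilon,\qquad\sum_i(1-\theta_i)s_ix_i\ge1-\varepsilon,\qquad0\le f_T(x)\le\varepsilon(1+n)\le n. \tag{8}$$

**Lemma 3.** *Let $X$ be a finite nonempty set of flat points, and let $Z=\max_{x\in X}\xi_T(x)$. Then $\operatorname{Var}Z\le v$ and $\Pr[Z>\mathbb EZ+a]\le e^{-a^2/(4v)}$ for all $a>0$. If $|X|=1$, then $\mathbb EZ=0$.*

*Proof.* Let $Z^{(i)}$ be the value of $Z$ after $T_i$ is replaced by an independent copy $T_i'$. The Efron–Stein inequality and its exponential version [4] give the two stated bounds whenever
$$\sum_i\mathbb E\big[(Z-Z^{(i)})_+^2\mid T\big]\le v\quad\text{for every }T.$$
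If $x$ attains the maximum for $T$, then $Z-Z^{(i)}\le ns_ix_iT_i'$. By (8), the sum is therefore at most $\sum_i\theta_in^2s_i^2x_i^2\le n\sum_is_ix_i^2\le v$. The last assertion follows from $\mathbb ET_i=\theta_i$. □

A *functional* is a linear map $L$ from the polynomials of degree at most two to $\mathbb R$. It is *normalized* if $L(1)=1$ and $L(x_i^2)=L(x_i)$ for all $i$.

For an affine function $g$ with $L(g)>0$, define the point $x^g$ by $x^g_i=L(gx_i)/L(g)$. Then
$$L(gh)=L(g)\,h(x^g)\quad\text{for every affine }h. \tag{9}$$
We say that $L$ is *regular at $g$* if either $L(gh)=0$ for every affine $h$, or $L(g)>0$ and $x^g$ is a flat point of $Q$. By (9) and Lemma 3, regularity at $g$ implies
$$\Pr\big[L((a-\xi_T)g)<0\big]\le e^{-a^2/(4v)}\qquad(a>0). \tag{10}$$

The next lemma shows that the random function $f_T$ behaves very differently from a fixed $g$.

**Lemma 4.** *If $L$ is normalized and regular at $1,x_1,\dots,x_n$, then*
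$$\Pr\big[L((\tau-\xi_T)f_T)<0\big]>\frac1{4n^2}.$$

*Proof.* The point $\bar x=(L(x_i))_i$ is flat. We have $f_T=\varepsilon+\sum_js_jT_j(\varepsilon-x_j)$. The expectation of $(\theta_i-T_i)T_j$ is $-\theta_i(1-\theta_i)$ for $i=j$ and zero otherwise. Also, $ns_i\theta_i(1-\theta_i)=1-\theta_i$ for every $i$. Using normalization and (8), we obtain
$$\mathbb E\,L(\xi_Tf_T)=\sum_i(1-\theta_i)s_i\,L(x_i^2-\varepsilon x_i)=(1-\varepsilon)\sum_i(1-\theta_i)s_i\bar x_i\ge(1-\varepsilon)^2 .$$
Further, $\mathbb E\,L(f_T)\le\varepsilon(1+\mathbb E\,s(T))\le2\varepsilon$. Hence $Y=L((\xi_T-\tau)f_T)$ satisfies
$$\mathbb EY\ge(1-\varepsilon)^2-2\tau\varepsilon\ge\tfrac{49}{64}-\tfrac12>\tfrac14 .$$

Regularity, (8) and (9) give $L(f_T)\ge0$ and $0\le L(x_if_T)\le n\bar x_i$. The coefficient of $x_i$ in $\xi_T$ is at most $ns_i$. Thus $Y\le n^2\,s\cdot\bar x\le n^2$ for every $T$, and $\Pr[Y>0]\ge\mathbb EY/n^2>1/(4n^2)$. □

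*Proof of Theorem 1.* Take $R=\bar z$ and $\varepsilon=\frac18(n\ln m)^{-1/3}$, and put $\kappa=\rho+1-\varepsilon$. No stable set is improving, so every point of $Q$ is flat by Lemma 2.

Suppose that there is no quadratic clique cover of level $B=\kappa\bar z$. The left-hand sides of (6) form a finitely generated cone. By Farkas' lemma, there is a normalized functional $L$ with $L(gh)\ge0$ for all generators $g,h$.

This functional is regular at every generator $g$. If $L(g)>0$, then $x^g\in Q$ by (9). If $L(g)=0$, the inequalities $L(gx_i)\ge0$ and $L(g\,g_K)\ge0$ force $L(gx_i)=0$ for all $i$, because $\mathcal C$ covers $V$. In particular, taking $g=1$ shows that $Q$ is nonempty.

By (8), every $f_T$ is nonnegative on $Q$. By the affine form of Farkas' lemma, it is a nonnegative combination of generators. Therefore $L((\tau-\xi_T)f_T)<0$ implies $L((\tau-\xi_T)g)<0$ for some generator $g$. By (10), this has probability at most
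$$m\,e^{-\tau^2/(4v)}=m\,e^{-1/(64n\varepsilon^3)}=m^{-7}<\frac1{4n^2},$$
which contradicts Lemma 4. So the cover exists, and (2) gives
$$QB\le\lceil\kappa\bar z\rceil-1\le\kappa(z^*+p_{\max}).$$

Apply this inequality to each nonempty $I_H$, for which $n$, $m$ and $\rho$ are no larger. Since $\kappa\ge3/2$, relations (3) and (4) yield ${}_{quad}CC\le\kappa z^*$. Validity follows from (3) and (7).

Any fractional solution of $I_H$ extends to one of the original instance by setting $x_i=1$ on $H$. Together with (7), this shows ${}_{quad}CC\le LP(\mathcal C)$. Proposition 8 below shows that $LP(\mathcal C)$ dominates the capacitated covers.

Finally, (6) is a linear feasibility problem with $O(m^2)$ variables and $O(n^2)$ equations. A binary search over the levels $1,\dots,p(V)+1$ computes $QB$ for each of the $O(n^3)$ subproblems. □

### 2.3 Upper bound for perfect graphs

For perfect graphs with polynomially many maximal cliques, Theorem 1 gives ratio $2-\Omega((n\ln n)^{-1/3})$. In general the number of cliques is exponential, which spoils both the running time and the union bound in the proof. The next theorem overcomes both difficulties.

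**Theorem 5.** *Fix $\gamma>0$. There is a randomized algorithm with expected polynomial running time that, for every instance with a perfect conflict graph, returns a feasible set $S$ and a number $UB$ such that*
$$z^*\le UB\le\big(2-n^{-1/3-\gamma}\big)\,p(S).$$
*These inequalities hold on every run. Moreover, $UB$ dominates $LP(\mathcal C)$ for every $\mathcal C$, and hence every capacitated cover.*

#### Proof of Theorem 5

Let $\mathcal C$ consist of all cliques, including the empty one, so that $\rho=1$ and $g_\emptyset=1$. Fix an integer $d\ge1/\gamma$, and set
$$b=\lfloor n^{1/d}\rfloor+1,\quad\eta=\frac1{16n^2},\quad\Lambda=\Big\lceil\ln\frac{2(n+1)^b}{\eta}\Big\rceil,\quad\varepsilon=\frac1{\big\lceil(256(d+1)^2n\Lambda)^{1/3}\big\rceil}.$$
Then $\varepsilon\le1/8$. We keep the notation of Section 2.2, with an integer $R$ between $1$ and $p(V)$. Put $\Delta=\tau/(d+1)$ and $\tau_t=(t+1)\Delta$, so that $\tau_d=\tau$. The choice of $\varepsilon$ ensures
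$$\Delta\ge4\sqrt{v\Lambda}. \tag{11}$$

**Ellipsoid method.** We use the following form of [11, Theorem 6.4.1]. Suppose a routine, given a rational point, either accepts it or returns a violated linear inequality of encoding length at most $\varphi$. Then, with a number of steps and calls polynomial in $\varphi$ and the dimension, one finds either an accepted point or an infeasible list of returned inequalities. This form holds because a run without acceptances is a valid run for the polyhedron defined by the returned inequalities.

**Regularity test.** A *cut* for $L$ is a polynomial $\psi$ of degree at most two that is nonnegative at all binary points of $Q$ and has $L(\psi)<0$. Given a rational functional $L$ and a generator $g$, we proceed as follows.

- If $L(g)<0$, then $g$ is a cut.
- If $L(g)=0$ and some $L(gx_i)\ne0$, then $gx_i$ or $g(1-x_i)$ is a cut.
- If $L(g)>0$, we test whether $x^g\in Q$, using a maximum weight clique computation. A generator $h$ with $h(x^g)<0$ gives the cut $gh$.
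- If $x^g\in Q$, we test flatness by linear programming over $\mathcal U$. If it fails, Lemma 2 gives an improving set.

In polynomial time, the test thus confirms regularity at $g$, returns a cut, or finds an improving set.

The next lemma groups the cliques into a small number of sets, which we call *containers*.

**Lemma 6.** *Let $W\subseteq V$ and $t\ge1$ satisfy $|W|<b^t$. For each clique $K\subseteq W$ one can compute in polynomial time a set $U(K)$ such that $K\subseteq U(K)\subseteq W$ and $|U(K)\setminus N[o]|<b^{t-1}$ for all $o\in U(K)$. At most $(n+1)^b$ distinct sets arise.*

*Proof.* Start with $W'=W$. While some $a\in K$ has $|W'\setminus N[a]|\ge b^{t-1}$, take the first such $a$ and replace $W'$ by $W'\cap N[a]$. No vertex of $K$ is removed, and there are fewer than $b$ steps. At the end, let
$$U(K)=\{o\in W':\ |W'\setminus N[o]|<b^{t-1}\}.$$
This set contains $K$ and is determined by the sequence of chosen vertices. □

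Given $L$ and $T$, call a clique $K$ *$t$-violated* if $L((\tau_t-\xi_T)g_K)<0$. This expression is affine in the incidence vector of $K$. One maximum weight clique computation therefore finds a $t$-violated clique in a given set $W$, if there is one. We say that $L$ is *$t$-good on $W$* if
$$\Pr[\text{some clique }K\subseteq W\text{ is $t$-violated}]\le\eta .$$

**Lemma 7.** *For each $t\in\{0,\dots,d\}$ there is a randomized routine $\mathrm{Sep}_t(L,W,\delta)$, defined for rational $L$, $|W|<b^t$ and $0<\delta<1$, with the following properties.*

1. *It accepts, finds an improving set, or returns a cut for $L$. The encoding length of the cut is polynomial in the instance size, independently of $L$ and $\delta$.*
2. *If $L$ is not $t$-good on $W$, it accepts with probability at most $\delta$.*
3. *Its running time is polynomial in the instance size, the encoding length of $L$, and $\log(1/\delta)$.*

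*Proof.* We use induction on $t$. For $t=0$ we have $W=\emptyset$. Run the regularity test at $g=1$, and accept if it confirms regularity. By (10) and (11), an accepted functional is $0$-good.

For $t\ge1$, perform the following iteration $\lceil(2/\eta)\ln(2/\delta)\rceil$ times. Any improving set that is found is returned at once.

- **Step 1.** Draw a fresh $T$ and look for a $t$-violated clique $K\subseteq W$. If there is none, end the iteration.
- **Step 2.** Run the regularity test at $g_K$. If it gives a cut, return that cut.
- **Step 3.** Let $U=U(K)$, $W_0=\emptyset$, and $W_o=U\setminus N[o]$ for $o\in U$. Use the ellipsoid method to search for functionals $L_0$ and $L_o$ $(o\in U)$ such that
$$L=L_0+\sum_{o\in U}L_o \tag{12}$$
and, for all $h\in\{1,x_1,\dots,x_n\}$,
$$L_0(x_ah)=0\ \ (a\in U),\qquad L_o((1-x_o)h)=0,\qquad L_o(x_ah)=0\ \ (a\in N(o)). \tag{13}$$
A queried point is accepted if it satisfies these equations and $\mathrm{Sep}_{t-1}(L_o,W_o,\delta')$ accepts for every $o\in U\cup\{0\}$. A cut $\psi$ for $L_o$ supplies the inequality $L_o(\psi)\ge0$. If a point is accepted, end the iteration. If an infeasible list is found, return the cut constructed below.

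The routine accepts if all iterations end without a return.

*Construction of the cut.* Write the infeasible list as $Ay\ge r(L)$, where $y$ collects the unknown functionals. The right-hand side is linear in $L$ and arises only from (12). Farkas' lemma gives $\lambda\ge0$ with $\lambda^\top A=0$ and $\lambda^\top r(L)>0$. Define $\psi$ by requiring $L'(\psi)=-\lambda^\top r(L')$ for all functionals $L'$. Then $L(\psi)<0$.

Let $L'$ be evaluation at a binary point $x\in Q$. Choose $o\in U$ with $x_o=1$, or choose $o=0$ if there is no such item. Setting $L_o=L'$ and all other functionals to zero solves $Ay\ge r(L')$. Hence $\psi(x)\ge0$, and $\psi$ is a cut.

By taking a basic solution of the Farkas system, we may choose $\lambda$ as a primitive integer vector on an extreme ray of $\{\lambda\ge0:\lambda^\top A=0\}$. Its support is at most one more than the number of unknowns. By Cramer's rule, the length of $\psi$ is polynomial in $n$ and the largest length of a row of $A$, which is bounded independently of $L$ and $\delta'$. This proves property 1.

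The number of recursive calls consequently has a polynomial bound independent of $\delta'$. Choose $\delta'$ to be $\delta/2$ divided by this bound. Property 3 follows because $d$ is constant. With probability at least $1-\delta/2$, every recursive call that accepts has an input $L_o$ that is $(t-1)$-good on $W_o$. Call such a run *sound*.

*Proof of property 2.* Call a container $U$ *quiet* if, with probability at least $1/2$, none of its cliques is $(t-1)$-violated for $L$. This depends only on $L$ and $U$.

For a clique $K\subseteq U$ and an affine $h$, equations (12) and (13) give
$$L(h\,g_K)=L_0(h\,g_\emptyset)+\sum_{o\in U\setminus K}L_o(h\,g_{K\cap W_o}).$$
So a $(t-1)$-violated clique for $L$ in $U$ yields one for some $L_o$ in $W_o$. Since $(n+1)\eta\le1/2$, in a sound run Step 3 can accept a point only if $U$ is quiet.

Let $U$ be a quiet container. Let $X_U$ be the set of points $x^{g_K}$ over all cliques $K\subseteq U$ such that $L(g_K)>0$ and $L$ is regular at $g_K$. If $X_U$ is nonempty, put $Z_U=\max_{x\in X_U}\xi_T(x)$. Quietness and (9) give $\Pr[Z_U\le\tau_{t-1}]\ge1/2$. Lemma 3 and Chebyshev's inequality then give $\mathbb EZ_U\le\tau_{t-1}+\sqrt{2v}$. By Lemma 3 and (11),
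$$\Pr[Z_U>\tau_t]\le\exp\Big(-\frac{(\Delta-\sqrt{2v})^2}{4v}\Big)\le e^{-\Lambda}.$$
By Lemma 6, the probability that $Z_U>\tau_t$ for some quiet container is at most $(n+1)^be^{-\Lambda}\le\eta/2$.

Now suppose that $L$ is not $t$-good on $W$. With probability at least $\eta/2$, an iteration draws a set $T$ for which a $t$-violated clique exists and no quiet container has $Z_U>\tau_t$. Let $K$ be the clique found. If Step 2 confirms regularity, then $L(g_K)>0$ and $\xi_T(x^{g_K})>\tau_t$, so $U(K)$ is not quiet. In a sound run, this iteration therefore returns a cut or an improving set. The probability that no iteration draws such a $T$ is at most $\delta/2$. □

*Proof of Theorem 5.* We first give a procedure that, for a given $R$, either finds an improving set or proves $z^*<(2-\varepsilon)R$. It repeats rounds with two phases, and stops as soon as an improving set is found.

In the first phase, draw $8n^2$ independent sets $T$. For each of them, compute a maximum weight stable set for $p/R-s+u^T$ and check whether it is improving.

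In the second phase, use the ellipsoid method to search for a normalized functional $L$. At each query, run the regularity test at the $n+3$ generators $1$, $x_i$, $c-w\cdot x$ and $p\cdot x-B$, and then call $\mathrm{Sep}_d(L,V,\delta)$. This is allowed because $n<b^d$. Choose $\delta$ so that the error probabilities of all these calls sum to at most $1/2$. If a functional is accepted, start a new round. If an infeasible list is found, then $Q$ has no binary point, because evaluation at such a point would satisfy the list. This proves $z^*<B=(2-\varepsilon)R$.

We claim that each round stops the procedure with probability at least $1/2$. This follows from Lemma 7 unless there is a normalized functional $L$ that is regular at the $n+3$ generators and $d$-good on $V$. Suppose that such an $L$ exists, so that $Q$ is nonempty. The following estimates hold:

- $L((\tau-\xi_T)f_T)<0$ with probability greater than $4\eta$, by Lemma 4.
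- $L((\tau-\xi_T)g_K)<0$ for some clique $K$ with probability at most $\eta$.
- $L((\tau-\xi_T)g)<0$ for one of the other generators with probability at most $(n+3)e^{-\Lambda}\le\eta$, by (10) and (11).

Thus, with probability at least $2\eta=1/(8n^2)$, the function $f_T$ is not a nonnegative combination of generators. It is then negative at some $x\in Q$, which means $u^T\cdot x>\varepsilon$ and $(s-u^T)\cdot x<1-\varepsilon$. By Lemma 2, the first phase finds an improving set with probability at least $1-1/e$. This proves the claim. Randomness affects only the running time, since both possible answers are always correct.

Next we search over the integers $R$. Maintain a lower endpoint with a known improving set, and an upper endpoint with $z^*<(2-\varepsilon)R$. The values $0$ and $p(V)$ are valid initial endpoints. Bisection ends with an integer $R$ such that $z^*<(2-\varepsilon)R$, together with a stable set of fractional value greater than $R-1$. Dropping its fractional item gives a feasible set $S'$ with $p(S')+p_{\max}\ge R$.

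Run this search on every nonempty $I_H$, obtaining $R_H$ and $S'_H$. The parameter $\varepsilon$ is non-increasing in $n$, so the conclusions hold with its value for the original instance. Let $UB$ be the right-hand side of (3) with $z^*(I_H)$ replaced by $(2-\varepsilon)R_H$, taking $R_H=0$ and $S'_H=\emptyset$ for empty subproblems. Let $S$ be the best among the sets $H\cup S_H'$ and the feasible sets with at most two items. By (3) and (4),
$$z^*\le UB\le(2-\varepsilon)\,p(S).$$

For fixed $d$ we have $\varepsilon=\Omega((n^{1+1/d}\ln n)^{-1/3})$. This is at least $n^{-1/3-\gamma}$ once $n$ exceeds a constant depending on $\gamma$. Smaller instances are solved by enumeration. Finally, replace $UB$ by its minimum with the relaxation over all cliques, which is computable in polynomial time by clique separation [11]. □

### 2.4 Upper bounds relations

The following comparison completes the dominance statements of both theorems.

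**Proposition 8.** *$LP(\mathcal C)$ dominates the weight of every capacitated cover with cliques in $\mathcal C$.*

*Proof.* Let $\lambda=0$ if every item is fully covered, and let $\lambda=\min_r\Pi_r/W_r$ otherwise. Put $y_r=\Pi_r-\lambda W_r\ge0$. By (5), every item with $p_i>\lambda w_i$ is fully covered. For such an item,
$$\sum_{r:\,i\in K_r}y_r\ge\Big(1-\frac{\lambda w_i}{p_i}\Big)\sum_{r:\,i\in K_r}\Pi_r\ge p_i-\lambda w_i .$$
Hence $(\lambda,y)$ is feasible for the dual of $LP(\mathcal C)$. Its value is $\lambda c+\sum_ry_r=\sum_r\Pi_r$. □

## 3 Worst-case comparison with other methods

A partition of $V$ into cliques defines a multiple-choice knapsack relaxation, which keeps the capacity constraint and allows at most one item from each class. Intersect the stable set polytope of $G$ with the integer hulls of these relaxations for *all* partitions, and let $MC$ be the maximum of $p\cdot x$ over the intersection.

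The bound $MC$ dominates every $LP(\mathcal C)$, every capacitated cover, the exact 0-1 knapsack bound, and every multiple-choice bound obtained from a clique partition, as in [9]. We compare worst-case ratios, and do not claim that our bounds dominate $MC$ on each instance. Rational profits in the examples can be scaled to integers.

### 3.1 Bounds at the root

**Proposition 9.** *There are instances with perfect conflict graphs on which $LP(\mathcal C)/z^*\ge3-o(1)$ for every $\mathcal C$, and others on which $MC/z^*\ge113/42-o(1)$, where $113/42>2.69$.*

*Proof.* Take a star with $\nu$ leaves and unit profits. The center has weight 1, each leaf has weight $\nu+1$, and $c=2\nu+1$. Then $z^*=1$. Assigning $2/(\nu+1)$ to each leaf and $1-2/(\nu+1)$ to the center gives a fractional solution of profit $(3\nu-1)/(\nu+1)$.

The second example uses the numbers $2,3,7,43$, familiar from bin packing [16]. Take a complete 5-partite graph with parts $V_1,V_2,V_3,V_7,V_{43}$ of size $\nu>4$, and let $c=1806(\nu+4)$. Items of $V_1$ have weight 1 and profit $1/\nu$. For $t>1$, items of $V_t$ have weight $c/t+1$ and profit $1/(t-1)$. Again $z^*=1$.

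Let $x$ equal $1-4/\nu$ on $V_1$ and $(1-4/\nu)/\nu$ elsewhere. This point lies in the stable set polytope. Given a clique partition, choose all of $V_1$ and, independently, one uniform item from each other part. The total weight is exactly $c$. Discard every chosen item that shares a class with another chosen item. A class has at most one item of each part, so a chosen item survives with probability at least $1-4/\nu$. The integer hull is downward closed, so it contains $x$. Finally, $p\cdot x=(1-4/\nu)\cdot113/42$. □

### 3.2 Bounds after branching

In a *branching tree*, each inner node selects a free item. One child discards it, and the other packs it and discards its neighbors. The bound of a leaf is the packed profit plus $MC$ for the remaining subproblem.

**Proposition 10.** *For every sufficiently large $\nu$ and every integer $\ell\ge1$, there is a bipartite instance with $2\nu$ items on which every branching tree with at most $2^\ell$ leaves has a leaf with bound at least $\big(2-100\sqrt{\ell\ln\nu/\nu}\big)z^*$.*

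*Proof.* Put $\sigma=\sqrt{\ell\ln\nu/\nu}$. Some leaf always has bound at least $z^*$, so assume $\sigma\le1/100$. Let $k=\lceil\sigma\nu\rceil\le2\sigma\nu$.

Take two sides $V_1,V_2$ of size $\nu$. Items of $V_1$ have weight 1 and profit $1/\nu$. Items of $V_2$ have weight $\nu+1$ and profit $1/k$. With $c=k(\nu+1)+\nu$, a set respects the capacity exactly when it has at most $k$ items of $V_2$. Join each pair from opposite sides independently with probability $q=10\ln\nu/k$. Note that $q\ell\le10\sigma$ and $\ell/k\le\sigma$.

Consider sets with $ak\le k$ items of $V_2$ and $a'\nu$ items of $V_1$, where $a+a'>1+k/\nu$. Then $\mu=\min\{a,a'\}>k/\nu$ and $aa'\ge\mu/2$. For given $a,a'$, the number of these sets is at most
$$\nu^{\,k+\nu\min\{a',\,1-a'\}}\le\nu^{2\mu\nu}. \tag{14}$$
Each is stable with probability at most $e^{-qk\nu aa'}\le\nu^{-5\mu\nu}$. Summing over the at most $\nu^2$ pairs $(a,a')$ shows that, with probability $1-o(1)$, none is stable. By the Chernoff bound, all degrees are at most $2q\nu$ with probability $1-o(1)$. Fix a graph with both properties. It has $z^*\le1+2\sigma$.

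The tree has a leaf at depth at most $\ell$. At this leaf each side has at least $\nu-\ell(2q\nu+1)\ge(1-30\sigma)\nu$ free items. Spread a total value $k-\ell$ evenly over the free items of $V_2$, so that each receives a value $y\le4\sigma$. Give each free item of $V_1$ the value $1-y$.

This point lies in the stable set polytope of the subproblem. It also lies in each multiple-choice hull, because disjoint class constraints and one cardinality constraint form a totally unimodular system. Its profit is at least $(1-30\sigma)(1-4\sigma)+1-\sigma\ge2-35\sigma$, which is at least $(2-39\sigma)z^*$. □

On bipartite graphs, Theorem 1 applies with $\rho=1$ and $m=O(n^2)$. To match its guarantee on all such instances, a branching tree needs $2^{\Omega(n^{1/3}/(\ln n)^{5/3})}$ leaves.

### 3.3 Room for further improvement

Minimum $k$-Union asks for $k$ out of $\nu$ given sets with the smallest union. Chlamtáč et al. [7] approximate it within $O(\nu^{1/4+\gamma})$ for every $\gamma>0$. They show that the exponent $1/4$ is optimal under their Hypergraph Dense versus Random conjecture.

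**Proposition 11.** *Fix $\beta>0$. If the KPCG on bipartite graphs has a polynomial-time $(2-n^{-\beta})$-approximation, then Minimum $k$-Union has a randomized polynomial-time $\nu^\beta(\log\nu)^{O(1)}$-approximation.*

*Proof.* The *expansion* of a nonempty subfamily is the size of its union divided by its number of members. By [7, Lemma 1.10], it suffices, up to polylogarithmic factors, to approximate the least expansion among subfamilies with at most $k$ members. By enumeration, assume that an optimal subfamily has exactly $k$ members and a union of known size $M\ge1$. Put $\delta=(2\nu)^{-\beta}$.

If $k>\delta\nu$, compute a subfamily of least expansion with no size restriction, which takes polynomial time [7, Lemma 2.1]. Truncating it to $k$ members, if necessary, loses a factor of at most $1/\delta$.

Otherwise use the profits, weights and capacity of Proposition 10, with $V_2$ representing the given sets. Each item of $V_1$ is a random subset of the universe that contains each element independently with probability $\delta/(8M)$. It conflicts with the sets that it meets. By Markov's inequality, $z^*\ge2-\delta/2$ with probability at least $3/4$. The algorithm then returns $ak$ items of $V_2$ and $a'\nu$ items of $V_1$, with $a+a'\ge1+\delta/4$.

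Here $\mu=\min\{a,a'\}\ge\delta/4$ and $\mu\nu\ge1$. Counting as in (14), there are at most $\nu^{5\mu\nu}$ sets with these cardinalities. Put $F=160\ln\nu/\delta$. If the chosen members of $V_2$ have a union larger than $FMa$, the set is stable with probability at most $e^{-\delta Faa'\nu/8}\le\nu^{-10\mu\nu}$. By a union bound, with probability at least $3/4-\nu^{-3}$ the returned subfamily has expansion at most $FM/k$. □

## 4 Conclusion

Weighting products of constraints strengthens the capacitated clique cover bound of [3] for every conflict graph. On perfect graphs, the same analysis gives an upper bound and a feasible solution within a factor $2-n^{-1/3-\gamma}$ of each other, in expected polynomial time for fixed $\gamma>0$.

An approximation algorithm with an exponent below $1/4$ would improve on [7] for Minimum $k$-Union. We leave open the range between $1/4$ and $1/3$, and whether Theorem 5 has a deterministic version. The running times are polynomials of high degree, and whether sparse quadratic covers help a practical solver remains to be tested.
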